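# Verifying reachable tubes of linear systems: optimal complexity, and NP-hardness of time-optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of verifying, with margin $\varepsilon$, that the reachable tube of a linear time-varying system over a compact time-interval avoids a convex region. For zonotopic data and up to polynomial factors, the cost is $\varepsilon^{-1}$ in general and $\varepsilon^{-1/2}$ for strongly convex regions, such as points and ellipsoids. Under the strong exponential time hypothesis, no algorithm improves on either exponent. We also prove that time-optimal control between two given states is NP-hard, even for stable, controllable, time-invariant systems with a single input. In fixed dimension $n$, we show unconditionally that the optimal exponent of the number of reachable sets to be examined is $1-n^{-\Theta(1)}$.

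## I. Introduction

Safety verification by reachability analysis is best developed for linear systems
$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad t\in[0,t_f], \tag{1}$$
with $x(0)$ and $u(t)$ confined to compact convex sets. The task is to prove that the reachable tube, which is the union of the reachable sets over $[0,t_f]$, misses a convex unsafe region $C$. We ask how much work this takes when the tube stays at distance $\varepsilon$ from $C$.

The usual approach covers the tube by one convex set per time step and tests each set for disjointness from $C$ [2], [3]. Serry and Reissig [1] extended it to time-varying systems and proved first order convergence. Hence $O(1/\varepsilon)$ convex feasibility problems suffice. Much effort has gone into reducing their number, by adapting the step size to an error bound [4], [5] or to the safety property [6]. To our knowledge, it has been open whether adaptivity, higher order, or another set representation can improve the worst case.

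If $C$ is a point, the question is the decision version of the linear time-optimal control problem. Numerical methods for it go back to Neustadt [7]; see [8] for recent work. We are not aware of a result on its computational complexity. Known hardness and decidability results for linear dynamics concern unbounded horizons [9]–[11], while the bounded-time hardness in [12] concerns piecewise affine maps.

Closest to our lower bounds are results in optimization. Quadratic programming with one negative eigenvalue and linear multiplicative programming are NP-hard [13], [14], and so are several problems about linear programs whose matrix depends on a scalar parameter [15], [16]. Time will play the role of that parameter here. These works do not determine the exponent of the dependence on the margin, and they allow arbitrary linear constraints, which a single-input system does not directly provide. On the algorithmic side, bounds involving the square root of the inverse margin are known for collision detection of moving polygons [17].

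In Section IV we present a verification method that examines only individual reachable sets. In Section V we prove lower bounds. The table summarizes the results, omitting factors polynomial in the problem size and in $\log(1/\varepsilon)$. SETH is the strong exponential time hypothesis.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Run time, zonotopic $C$ | $\varepsilon^{-1}$ | $\varepsilon^{-1+o(1)}$ under SETH, for boxes and no input |
| Run time, $C$ a point or strongly convex ellipsoid | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2+o(1)}$ under SETH, point to point |
| Reachable sets examined, fixed dimension $n$ | $\varepsilon^{-1+1/(n+1)}$ | $\varepsilon^{-1+O(n^{-1/3}\log n)}$, unconditional |

A single reachable set can be tested in polynomial time. So, under SETH, tubes are exponentially harder than sets, and the first order obtained in [1] is the true complexity of verification. In Section V-C we prove that point-to-point time-optimal control is NP-hard already for one input $u(t)\in[-1,1]$.

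## II. Preliminaries

### A. Notation

We write $[a;b]=[a,b]\cap\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\mathbb B$ is the closed unit ball. We set $\operatorname{dist}(X,Y)=\inf\{\|x-y\| : x\in X,\,y\in Y\}$ and $h_X(\ell)=\max_{x\in X}\langle\ell,x\rangle$. A *box* is a product of compact, possibly degenerate intervals, and a *zonotope* is an affine image of a box. Vector inequalities are componentwise. An equation or inequality holds *up to $\eta$* if it is violated by at most $\eta$.

### B. Reachable Sets and Tubes

Given $X_0\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$, a *trajectory* is a solution of (1) on $[0,t_f]$ with $x(0)\in X_0$ and a measurable input taking values in $U$. The reachable set $\mathcal R(t)$ consists of the values of all trajectories at time $t$, and the reachable tube is $\mathcal R([0,t_f])=\bigcup_{t}\mathcal R(t)$. With $\phi$ denoting the transition matrix of (1), and for compact convex $X_0$ and $U$, the set $\mathcal R(t)$ is compact and convex, and
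$$h_{\mathcal R(t)}(\ell)=h_{X_0}(\phi(t,0)^\top\ell)+\int_0^t h_U(B(s)^\top\phi(t,s)^\top\ell)\,ds. \tag{2}$$

### C. Satisfiability

A *formula* $\mathcal F$ is a Boolean formula in conjunctive normal form with $v\ge2$ variables, none of which occurs twice in a clause. Its length is $|\mathcal F|\ge v$. SETH [18] implies that there is no $\delta>0$ for which satisfiability can be decided in time $2^{(1-\delta)v}|\mathcal F|^{O(1)}$. We use only this consequence.

## III. Problem Statement

Our hypotheses are those of [1], with an unsafe region added and all bounds collected in one parameter.

**(H1)** $M\in\mathbb N$, $0<t_f\le M$, and $0<\varepsilon\le1$.

**(H2)** $X_0$, $U$ and $C$ are non-empty, compact and convex, and are contained in $M\mathbb B$.

**(H3)** $A$ and $B$ are of class $C^1$. The norms of $A(t)$, $\dot A(t)$, $B(t)$, $\dot B(t)$ and $\phi(t,s)$ are at most $M$ for $0\le s\le t\le t_f$.

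**Problem III.1.** Answer either *safe* or *close*. The answer *safe* is permitted only if $\mathcal R([0,t_f])\cap C=\emptyset$, and the answer *close* only if $\operatorname{dist}(\mathcal R([0,t_f]),C)<\varepsilon$.

The corresponding task for one reachable set is a *query at time $t$*. It returns either *close*, which is permitted only if $\operatorname{dist}(\mathcal R(t),C)<\varepsilon$, or a unit vector $\ell$ with
$$\langle\ell,c-x\rangle\ge\varepsilon/2\quad\text{for all }c\in C,\ x\in\mathcal R(t). \tag{3}$$
An algorithm using queries must be correct for all permitted replies.

Statements on run time refer to *explicit* instances. In these, the entries of $A$ and $B$ are polynomials given by their lists of coefficients, $X_0$ and $U$ are zonotopes, $C$ is a zonotope or an ellipsoid, and all data are rational. The *size* $S$ is $M$ plus the bit length of the data, including $\varepsilon$. Since $M$ counts in full, hardness cannot come from exponentially long horizons, fast dynamics or large growth. By Lemma A.1, a query takes time $S^{O(1)}$.

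We call $C$ *strongly convex* if, for every unit vector $\ell$ and every minimizer $c^*$ of $\langle\ell,\cdot\rangle$ on $C$,
$$\langle\ell,c-c^*\rangle\ge\|c-c^*\|^2/(2M)\quad\text{for all }c\in C. \tag{4}$$
Points are strongly convex. So are ellipsoids whose extreme semi-axes satisfy $a_{\max}^2/a_{\min}\le M$.

## IV. Proposed Method

Put $K=6M^6$. Given $\tau>0$, divide $[0,t_f]$ into $\lceil t_f/\tau\rceil$ closed intervals of equal length and place them in a list. While the list is non-empty, remove an interval $I$ and proceed as follows.

1. Query the midpoint $t$ of $I$. If the reply is *close*, stop with that answer. Otherwise let $\ell$ be the reply.
2. If the length of $I$ is less than $\varepsilon/K$, discard $I$.
3. Otherwise add the two closed halves of $I$ to the list, except for any half dropped by the rule in use.

When the list is empty, answer *safe*. We use at most one of the following rules.

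**Rule 1.** Let $c^*$ minimize $\langle\ell,\cdot\rangle$ on $C$, and compute
$$H=\langle\ell,A(t)c^*\rangle+h_U(B(t)^\top\ell)$$
with error at most $\varepsilon/8$. Drop the left half if the computed value is positive, and the right half otherwise.

**Rule 2** (with parameter $\rho>0$). If an earlier query at a time $t'$ returned $\ell'$ with $|t-t'|\le\rho$ and $\|\ell-\ell'\|\le\rho$, drop the half on the side of $t'$.

**Theorem IV.1 (Upper Bounds).** *The method solves Problem III.1 in each of the following cases.*

1. *With no rule and $\tau=\varepsilon/(2K)$, it makes $O(M^7\varepsilon^{-1})$ queries.*
2. *For strongly convex $C$, with Rule 1 and $\tau=\sqrt{\varepsilon/(8K)}$, it makes $O(M^4\varepsilon^{-1/2}\log(2M/\varepsilon))$ queries.*
3. *With Rule 2, $\rho=\varepsilon^{1/(n+1)}$ and $\tau=\varepsilon/(8K\rho)$, it makes $O(\varepsilon^{-n/(n+1)}\log(2/\varepsilon))$ queries.*

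*The implied constants are absolute in the first two cases, and depend only on $n$ and $M$ in the third.*

Together with Lemma A.1, this gives the following.

**Corollary IV.2.** *Explicit instances can be solved in time $S^{O(1)}\varepsilon^{-1}$, and in time $S^{O(1)}\varepsilon^{-1/2}$ if $C$ is a point or a strongly convex ellipsoid.*

Call a time $s$ *critical* if $\mathcal R(s)\cap C\ne\emptyset$. The theorem rests on the following restrictions on critical times.

**Lemma IV.3.** *Suppose that a query at $t$ has returned $\ell$, and let $s$ be critical.*

1. *We have $|s-t|\ge\varepsilon/(2K)$.*
2. *If $C$ is strongly convex and $|s-t|^2\le\varepsilon/(8K)$, then $(s-t)H\ge\varepsilon/4$.*
3. *If $t'$ and $\ell'$ are as in Rule 2 and $s$ lies between $t$ and $t'$, then $|s-t|\ge\varepsilon/(4K\rho)$.*

*Proof.* By (H1)–(H3), trajectories satisfy $\|x\|\le2M^4$, and $\|Ax+Bu\|\le3M^5$ for all $u\in U$. Let $a<b$ and $r,r'\in[a,b]$, and let $\bar u\in U$ be the mean of the input over $[a,b]$. Integrating (1) gives
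$$\big\|x(b)-x(a)-(b-a)\big(A(r)x(r')+B(r)\bar u\big)\big\|\le K(b-a)^2. \tag{5}$$
Choose a trajectory with $c:=x(s)\in C$. We are free to change its input after time $s$.

The first claim follows from $\varepsilon/2\le\langle\ell,x(s)-x(t)\rangle\le K|s-t|$.

For the second claim, if $s<t$, let the input on $[s,t]$ be a constant maximizer of $\langle\ell,B(t)\,\cdot\,\rangle$ on $U$. Put $d=\|c-c^*\|$. For either order of $s$ and $t$, the estimates (3), (4), and (5) with $r=t$ and $r'=s$, yield
$$\frac\varepsilon2+\frac{d^2}{2M}\le\langle\ell,x(s)-x(t)\rangle\le(s-t)H+|s-t|Md+K|s-t|^2 .$$
Since $|s-t|Md-d^2/(2M)\le M^3|s-t|^2/2$, we obtain $\varepsilon/2\le(s-t)H+2K|s-t|^2$, and the claim follows.

For the third claim, write $\{t,t'\}=\{a,b\}$ with $a<b$, and let $\ell_a,\ell_b$ be the respective replies. By the first claim, $a<s<b$. Let $\bar u$ be the mean of the input over $[a,s]$, use the constant input $\bar u$ on $[s,b]$, and put $w=A(s)c+B(s)\bar u$. By (3) and (5),
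$$\frac{\varepsilon}{2(s-a)}\le\langle\ell_a,w\rangle+K(s-a),\qquad
\frac{\varepsilon}{2(b-s)}\le-\langle\ell_b,w\rangle+K(b-s).$$
The right-hand sides add up to at most $2K\rho$. Hence $\varepsilon/(2|s-t|)\le2K\rho$. ∎

*Proof of Theorem IV.1.* By Lemma IV.3(1), an interval discarded in step 2 contains no critical time. In case 2 we have $\tau\le1$. By Lemma IV.3(2), a critical time in the right half forces $H\ge\varepsilon/4$, and one in the left half forces $H\le-\varepsilon/4$. So Rule 1 drops no critical time. In case 3, no earlier query time lies in the interior of $I$. The dropped half therefore lies between $t$ and $t'$, and by Lemma IV.3(3) it contains no critical time. This proves correctness.

In case 1, every initial interval is discarded after one query. In the other cases, the processed intervals form $\lceil t_f/\tau\rceil$ trees of depth $O(\log(2M/\varepsilon))$. In case 2 these trees are paths. In case 3, cover the product of $[0,t_f]$ and the unit sphere by $O(\rho^{-n})$ cells of diameter at most $\rho$ in each factor. A node has two children only if its pair $(t,\ell)$ is the first to fall into its cell. So the trees have $O(\rho/\varepsilon+\rho^{-n})=O(\varepsilon^{-n/(n+1)})$ leaves in total. Multiplying by the depth gives the bounds. ∎

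By Lemma IV.3(1), if the tube meets $C$, then the query at some time of polynomial bit length must return *close*. So the promise problem of distinguishing intersection from distance at least $\varepsilon$ is in NP.

## V. Lower Bounds

We say that an instance *encodes* a formula $\mathcal F$ if the tube meets $C$ when $\mathcal F$ is satisfiable, and has distance at least $\varepsilon$ from $C$ otherwise. Notation introduced in a subsection is local to it unless stated otherwise.

### A. Optimality of First Order

**Theorem V.1 (Boxes).** *From a formula $\mathcal F$ one can compute in polynomial time an explicit instance of polynomial size that encodes $\mathcal F$, in which $A$ is constant, $A^3=0$, $B=0$, $t_f=1$, both $X_0$ and $C$ are boxes, and*
$$\log_2(1/\varepsilon)\le v+O(v/\log v).$$

**Corollary V.2.** *Problem III.1 is NP-hard for such instances. Under SETH, it cannot be solved for them in time $S^{O(1)}\varepsilon^{-1+\delta}$ for any $\delta>0$.*

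The idea is to store a truth assignment in the digits of the time. Reading them must cost only one bit of precision per variable, asymptotically. We use variables for joint distributions of digits, as in the relaxations of Sherali and Adams [19].

Let $k=\lceil\log_2v\rceil$, $Q=2^k$, $d=\lceil v/k\rceil$ and $\beta=1/(4Q)$. Split the variables into $d$ blocks of length $k$, padding the last one. Identify the assignments to a block with the *digits* $[0;Q-1]$. For a clause $Z$, let $Z_j$ be the set of digits that satisfy $Z$ when assigned to block $j$.

Consider unknowns $p_j(b)\ge0$ and $P_{ij}(a,b)\ge0$, for distinct $i,j\in[1;d]$ and digits $a,b$, and a real parameter $\theta$. For all indices and all clauses $Z$, we require
$$\sum_bP_{ij}(a,b)=p_i(a),\qquad\sum_aP_{ij}(a,b)=p_j(b), \tag{6a}$$
$$(b\beta^j-\theta)\,p_j(b)+\sum_{i\ne j}\beta^i\sum_a a\,P_{ij}(a,b)=0, \tag{6b}$$
$$\sum_j\sum_{b\in Z_j}p_j(b)\ge1. \tag{6c}$$
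For a distribution of digits $a_1,\dots,a_d$, condition (6b) says that $\sum_ia_i\beta^i$ has mean $\theta$ conditionally on any one digit.

**Lemma V.3.** *If $\mathcal F$ is satisfiable, then (6) has a solution with entries in $\{0,1\}$ for some $\theta\in[0,1/4]$. Conversely, if non-negative unknowns satisfy (6) up to $\eta:=(20Q)^{-d}/(4Q)$ for some $\theta\in\mathbb R$, then $\mathcal F$ is satisfiable.*

*Proof.* We use the estimate
$$(Q-1)\sum_{i>j}\beta^i\le\beta^j/4\qquad(j\ge0). \tag{7}$$
Given a satisfying assignment $(a_1,\dots,a_d)$, let $p_j$ and $P_{ij}$ be the unit masses at $a_j$ and $(a_i,a_j)$, and let $\theta=\sum_ia_i\beta^i$. This proves the first claim.

For the converse, put $r_0=\theta$. Recursively, let $a_j^*$ be a digit $a$ minimizing $|a\beta^j-r_{j-1}|$, and put $r_j=r_{j-1}-a_j^*\beta^j$. By the triangle inequality, every digit $b$ satisfies
$$|b\beta^j-r_{j-1}|\ge\beta^j|b-a_j^*|/2. \tag{8}$$
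Define
$$e_j=\beta^j\sum_b|b-a_j^*|\,p_j(b),\qquad \pi_j=\sum_{b\ne a_j^*}p_j(b)\le\beta^{-j}e_j .$$
The left-hand side of (6b) equals
$$\begin{aligned}(b\beta^j-r_{j-1})p_j(b)&+\sum_{i<j}\beta^i\sum_a(a-a_i^*)P_{ij}(a,b)\\&+\sum_{i<j}\beta^ia_i^*\Big(\sum_aP_{ij}(a,b)-p_j(b)\Big)+\sum_{i>j}\beta^i\sum_aaP_{ij}(a,b).\end{aligned}$$
Sum the absolute value of each of these four terms over $b\ne a_j^*$. By (8), the first sum is at least $e_j/2$. By (6a) and (7), the other three are at most
$$\sum_{i<j}e_i+\frac{Q\eta}4,\qquad\frac{Q\eta}4,\qquad\frac{\beta^j(\pi_j+Q\eta)}4\le\frac{e_j+Q\eta}4,$$
respectively. Since (6b) holds up to $\eta$, it follows that
$$e_j/4\le2Q\eta+\sum_{i<j}e_i .$$
By induction, $2Q\eta+\sum_{i\le j}e_i\le5^j\cdot2Q\eta$. Hence $\sum_j\pi_j\le(20Q)^d\cdot2Q\eta=1/2$. If the assignment $(a_1^*,\dots,a_d^*)$ violated a clause, the left-hand side of (6c) would be at most $\sum_j\pi_j\le1/2<1-\eta$. So this assignment satisfies $\mathcal F$. ∎

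*Proof of Theorem V.1.* Collect the unknowns and an extra coordinate $\mu_0=1$ in a vector $\mu\in\mathbb R^D$, and substitute $\theta=t-1/2$. The differences between the two sides of (6) then form a vector $(F+tG)\mu$. Here $F$ and $G$ are rational matrices of polynomial size with entries in $[-1,1]$. Consider the system
$$\dot\mu=0,\qquad\dot z=\mu,\qquad\dot y=F\mu+2Gz$$
with initial set $X_0=(\{1\}\times[0,1]^{D-1})\times\{0\}\times\{0\}$. Its matrix satisfies $A^3=0$, and its trajectories satisfy
$$z(t)=t\mu,\qquad z_0(t)=t,\qquad y(t)=t(F+tG)\mu .$$
Let $C$ be the box defined by $\mu,z\in[0,1]^D$ and $z_0\ge1/2$, together with $y_i=0$ for the rows of (6a) and (6b), and $y_i\in[0,2D]$ for the rows of (6c). Let $\varepsilon=\eta/4$. Hypotheses (H1)–(H3) hold with a polynomially bounded $M$, and
$$\log_2(1/\varepsilon)=d(k+\log_220)+k+4=v+O(v/\log v).$$

If $\mathcal F$ is satisfiable, Lemma V.3 provides a trajectory that meets $C$ at a time in $[1/2,3/4]$. Conversely, suppose a trajectory is closer than $\varepsilon$ to $C$ at time $t$. Then $t\ge1/4$, so (6) holds up to $4\varepsilon=\eta$, and $\mathcal F$ is satisfiable. ∎

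### B. Point-to-Point Reachability

**Theorem V.4 (Points).** *From a formula $\mathcal F$ one can compute in polynomial time an explicit instance of polynomial size that encodes $\mathcal F$, in which $A$ and $B$ are constant, $A$ has exactly one non-zero entry, $X_0=\{0\}$, $U$ is a box, $C$ is a point, $t_f=2$, and $\varepsilon=2^{-2v-7}$.*

**Corollary V.5.** *Under SETH, Problem III.1 cannot be solved for such instances in time $S^{O(1)}\varepsilon^{-1/2+\delta}$ for any $\delta>0$.*

As in [13], [14], a single concave inequality will force integrality. To obtain the sharp margin we use the expansion of the parabola into iterated tent maps [20], which is related to the folding construction in [21].

Let $\zeta=(\xi_0,\dots,\xi_{v-1},b_1,\dots,b_v)\in\mathbb R^{2v}$, and put $\xi_v=1/2$ and $\lambda_j=2^{j-v-1}$. Denote by $W\zeta\ge w$ the system consisting of the following inequalities:

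- $0\le\zeta\le1$;
- $\alpha_j:=\xi_{j-1}-\xi_j/2\ge\lambda_jb_j$ and $\beta_j:=1-\xi_{j-1}-\xi_j/2\ge\lambda_j(1-b_j)$, for $j\in[1;v]$;
- for each clause, the sum of its literals, read as $b_j$ or $1-b_j$, is at least $1$.

Define the affine function $L(\zeta)=\xi_0-\sum_{j=1}^v4^{-j}\xi_j-4^{-v-1}$.

**Lemma V.6.** *If $\mathcal F$ is satisfiable, then some $\zeta$ satisfies $W\zeta\ge w$ and $L(\zeta)=\xi_0^2$. Conversely, if $W\zeta\ge w$ and $L(\zeta)\le\xi_0^2$ hold up to $\eta:=4^{-v-2}$, then $\mathcal F$ is satisfiable.*

*Proof.* We have $\alpha_j\beta_j=\xi_{j-1}(1-\xi_{j-1})-\xi_j(1-\xi_j)/4-\xi_j/4$. Telescoping gives
$$L(\zeta)-\xi_0^2=\sum_{j=1}^v4^{1-j}\alpha_j\beta_j. \tag{9}$$
Given a satisfying assignment $b$, define $\xi_{j-1}=\xi_j/2$ if $b_j=0$, and $\xi_{j-1}=1-\xi_j/2$ if $b_j=1$. By downward induction, $\xi_j\in[\lambda_j,1-\lambda_j]$. Moreover $\alpha_j=b_j(1-\xi_j)$ and $\beta_j=(1-b_j)(1-\xi_j)$. So $W\zeta\ge w$, and the right-hand side of (9) vanishes.

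For the converse, let $\bar b_j$ be the point of $[0,1]$ nearest to $b_j$. Then
$$\alpha_j+2\eta\ge\lambda_j\bar b_j,\qquad\beta_j+2\eta\ge\lambda_j(1-\bar b_j),\qquad\alpha_j+\beta_j\le1+\eta .$$
Multiplying the first two inequalities and using the third gives $\alpha_j\beta_j\ge\lambda_j^2\bar b_j(1-\bar b_j)-3\eta$. Since $4^{1-j}\lambda_j^2=4^{-v}$, the identity (9) implies
$$\sum_j\bar b_j(1-\bar b_j)\le5\cdot4^v\eta=5/16 .$$
Round $b$ to the nearest $b^*\in\{0,1\}^v$. Then $\sum_j|b_j-b_j^*|\le v\eta+5/8$. Every clause sum at $b^*$ is therefore at least $3/8-(v+1)\eta>0$, so $b^*$ satisfies $\mathcal F$. ∎

*Proof of Theorem V.4.* Use the inputs $u_0\in\{1\}$, $u'\in[0,1]^{2v}$, $u_*\in[-4,4]$, and a vector $u''$ with entries in $[0,v]$. Consider the system
$$\dot y_0=u_0-u'_1,\quad\dot y=Wu'-u'',\quad\dot x_1=u_*,\quad\dot x_2=x_1-\big(L(u')-L(0)\big)-2u_1',$$
started at the origin, with the target $(y_0,y,x_1,x_2)=(1,w,0,1+L(0))$. Put $\zeta=\int_0^tu'$, whose first entry is $\xi_0$. Then
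$$y_0(t)=t-\xi_0,\qquad y(t)\le W\zeta,\qquad x_2(t)-1-L(0)=\int_0^tx_1-L(\zeta)-2\xi_0-1 .$$

If $\mathcal F$ is satisfiable, take $\zeta$ from Lemma V.6, and let $t=1+\xi_0$, $u'=\zeta/t$ and $u''=(W\zeta-w)/t$. Let $u_*=4$ up to time $t/2$ and $u_*=-4$ afterwards. Then $x_1(t)=0$ and $\int_0^tx_1=t^2$, so the target is reached at time $t$.

Conversely, suppose the state is within $\varepsilon=\eta/8$ of the target at a time $t\le2$. Then $W\zeta\ge w$ holds up to $\varepsilon$, and $|t-1-\xi_0|\le\varepsilon$. Also $x_1(s)\le4\min\{s,t-s\}+\varepsilon$ on $[0,t]$, so $\int_0^tx_1\le t^2+2\varepsilon$. Therefore
$$L(\zeta)+2\xi_0+1\le t^2+3\varepsilon\le(1+\xi_0)^2+8\varepsilon .$$
By Lemma V.6, $\mathcal F$ is satisfiable. ∎

### C. Time-Optimal Control with a Single Input

Suppose that the system is time-invariant and the target is an equilibrium for some admissible input. Then a trajectory can wait at the target, and one query at $t_f$ solves Problem III.1. For general targets, the problem is intractable even with one input.

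**Theorem V.7 (Single Input).** *From a formula $\mathcal F$ one can compute in polynomial time a controllable rational pair $(A,b)\in\mathbb Q^{n\times n}\times\mathbb Q^n$ with $\|A\|\le8$ and $A+A^\top\preceq-\mathrm{id}$, rational states $x_0$ and $x_f$, a horizon $t_f\le2n$ and a margin $\varepsilon$ with the following properties. For the system*
$$\dot x=Ax+bu,\qquad u(t)\in[-1,1],$$
*the instance with $X_0=\{x_0\}$ and $C=\{x_f\}$ has polynomial size and encodes $\mathcal F$. If $\mathcal F$ is satisfiable, then $x_f$ can be reached by time $t_f-1/4$.*

**Corollary V.8.** *For stable, controllable, single-input linear time-invariant systems, it is NP-hard to decide whether a given state can be steered to another within a given time. It is also NP-hard to approximate the minimal time within an additive error of $1/8$.*

The proof has three ingredients. An oscillator forces the input to consist of short pulses at equally spaced instants. The terminal condition prescribes the polynomial of pulse weights modulo a polynomial $p$. The coefficients of $p$ are chosen so that non-negativity of the weights expresses the inequalities of Lemma V.6. We first construct a system with real data and impulsive inputs, and round it afterwards. Below, $2^{\rm poly}$ denotes a bound $2^{|\mathcal F|^{O(1)}}$ that is uniform over all formulas.

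*The inequalities.* Take $W$, $w$, $L$ and $\eta$ from Section V-B. Let $r=2v+3$ and $\omega=(\omega_0,\omega_1,\omega_2,\zeta)\in\mathbb R^r$. Write $V\omega\ge0$ for the homogeneous system
$$W\zeta\ge w\omega_0,\quad\pm(\omega_1-\omega_0-\xi_0)\ge0,\quad\omega_2\ge L(\zeta)-L(0)+2\xi_0+(1+L(0))\omega_0,$$
and let $R$ be its number of rows. Put $\eta'=\eta/(100v)$. Lemma V.6 gives two facts.

- **(a)** If $\mathcal F$ is satisfiable, there are $\theta\in[1,2]$ and $\omega\in[0,4]^r$ with $V\omega\ge0$ and $\omega_i=\theta^i$ for $i\in[0;2]$.
- **(b)** If $V\omega\ge0$ and $\omega_i=\theta^i$, $i\in[0;2]$, hold up to $\eta'$ for some $\theta\in\mathbb R$, then $\mathcal F$ is satisfiable.

For (a), take $\theta=1+\xi_0$. In (b), $W\zeta\ge w$ holds up to $(v+1)\eta'$, and $|\theta-1-\xi_0|\le3\eta'$. The last row of $V$ then gives $L(\zeta)\le\xi_0^2+18\eta'$.

*The polynomials.* Let $z_0=1$, $z_1=1/4$, $z_2=1/64$, and $z_i=i$ for $i\in[3;r-1]$. We identify $\omega$ with the polynomial $q(z)=\sum_{i<r}q_iz^i$ for which $q(z_i)=\omega_i$ for all $i$. Then $(V\omega)_k=\sum_iV'_{ki}q_i$ for a rational matrix $V'$ of polynomial bit length. Put $N=2Rr$, $D=N+r-1$, and
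$$p(z)=z^N+1+\kappa\sum_{k=1}^R\sum_{i=0}^{r-1}V'_{ki}z^{kr-i},\qquad\kappa=\frac1{8N^2\big(1+\sum_{k,i}|V'_{ki}|\big)}.$$
The exponents $kr-i$ are distinct and lie in $[1;Rr]$. Hence
$$\text{the coefficient of }z^{kr}\text{ in }pq\text{ is }\kappa(V\omega)_k,\qquad k\in[1;R]. \tag{10}$$
Also $p\ge1/2$ on $[0,1]$. Compute an integer $\bar f\le2^{\rm poly}$ that bounds the moduli of the coefficients of $pq$ for all $\omega\in[0,4]^r$. Let $f(z)=\bar f\sum_jz^j$, where $j$ runs over $[0;D]\setminus\{r,2r,\dots,Rr\}$.

*The system.* Identify polynomials of degree less than $N$ with their coefficient vectors, and let $e_1$ represent the constant $1$. Let $T$ be the matrix of multiplication by $z$ modulo $p$. By Lemma A.2, $T=e^\Lambda$ for a real matrix $\Lambda$ within distance $3/4$ of a skew-symmetric matrix of norm at most $\pi$. With $n=N+5$ and $t_f=D+3/4$, define
$$\hat A=\operatorname{diag}\left(\Lambda,\,0,\,\ln z_1,\,\ln z_2,\begin{pmatrix}0&-2\pi\\2\pi&0\end{pmatrix}\right)-(\ln4)\,\mathrm{id},\qquad b=(e_1,1,1,1,1,0).$$
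Then $\|\hat A\|<7.7$ and $\hat A+\hat A^\top\preceq-1.2\,\mathrm{id}$. Put
$$g(s)=4^se^{\hat As}b=\big(e^{\Lambda s}e_1,\,1,\,z_1^s,\,z_2^s,\,\cos2\pi s,\,\sin2\pi s\big).$$
For a polynomial $\mu(z)=\sum_{j=0}^D\mu_jz^j$ we have
$$\sum_j\mu_jg(j)=\big(\mu\bmod p,\ \mu(1),\ \mu(z_1),\ \mu(z_2),\ \mu(1),\ 0\big). \tag{11}$$
Finally, with $\theta(t)=16^{D+1/2-t}$ and $\bar\mu=f(1)+p(1)$, define
$$\psi(t)=\big(f\bmod p,\ \bar\mu,\ f(z_1)+p(z_1)\theta(t),\ f(z_2)+p(z_2)\theta(t)^2,\ \bar\mu,\ 0\big).$$
The matrix $e^{\hat At}$ multiplies the two time-dependent coordinates by $16^{-t}$ and $256^{-t}$, respectively. Hence $\psi(t)=\hat x_f-e^{\hat At}\hat x_0$ for rational vectors $\hat x_0$ and $\hat x_f$ of polynomial bit length.

**Lemma V.9.**

1. *If $\mathcal F$ is satisfiable, then $\psi(t)=\sum_{j=0}^D\mu_jg(j)$ for some $t\in[D+\frac14,D+\frac12]$ and some weights $\mu_j\ge0$ with sum $\bar\mu$.*
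2. *If $\mathcal F$ is unsatisfiable, then $\|\int g\,d\nu-\psi(t)\|\ge(1+|\nu|)/2^{\rm poly}$ for every $t\in[0,t_f]$ and every non-negative measure $\nu$ on $[0,t_f]$ of finite mass $|\nu|$.*
3. *Let $(s_1,\dots,s_n)=(0,1,\dots,N+2,\frac14,\frac12)$. The matrix $Y$ with columns $g(s_i)$ is invertible, and $\|Y^{-1}\|\le2^{\rm poly}$.*

*Proof.* For the first claim, take $\theta$ and $q$ from (a), choose $t$ with $\theta(t)=\theta$, and let $\mu=f+pq$. Its coefficients are non-negative by (10) and the choice of $\bar f$. Now apply (11).

For the second claim, let $e=\|\int g\,d\nu-\psi(t)\|$. The constant coordinate of $g$ gives $|\nu|\le\bar\mu+e$. So it suffices to prove $e\ge1/2^{\rm poly}$, and we may assume $e\le1$.

Let $j(s)$ be the smallest element of $[0;D]$ nearest to $s$. On $[0,t_f]$ we have $(s-j(s))^2\le1-\cos2\pi s$. Comparing the constant coordinate with the cosine coordinate gives $\int(1-\cos2\pi s)\,d\nu\le2e$. By the Cauchy–Schwarz inequality,
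$$\int|s-j(s)|\,d\nu\le\sqrt{2e|\nu|}.$$
Let $\mu_j=\nu\{s:j(s)=j\}\ge0$. Since $\|\dot g\|\le2^{\rm poly}$ on $[0,t_f]$, the vector (11) is within $2^{\rm poly}\sqrt e$ of $\psi(t)$.

Divide with remainder to write $\mu-f=pq+\varrho$, where $\deg q<r$ and $\deg\varrho<N$. The first block of (11) shows that $\|\varrho\|\le2^{\rm poly}\sqrt e$. The next three coordinates, together with $p(z_i)\ge1/2$, show that
$$|q(z_i)-\theta(t)^i|\le2^{\rm poly}\sqrt e,\qquad i\in[0;2].$$
By (10), $\kappa(V\omega)_k=\mu_{kr}-\varrho_{kr}\ge-\|\varrho\|$. Thus the conditions in (b) hold up to $2^{\rm poly}\sqrt e$. As $\mathcal F$ is unsatisfiable, this quantity exceeds $\eta'$, which proves the claim.

For the third claim, subtract the constant row of $Y$ from the cosine row. The result is block triangular. Its last diagonal block has the columns $(-1,1)$ and $(-2,0)$. Its first diagonal block represents the map
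$$\mu\mapsto(\mu\bmod p,\ \mu(z_0),\ \mu(z_1),\ \mu(z_2))$$
on polynomials of degree at most $N+2$. This map is injective because $p(z_i)\ne0$ for $i\in[0;2]$, and its matrix is rational of polynomial bit length. All entries of $Y$ are bounded by $2^{\rm poly}$, so the claim follows. ∎

*Proof of Theorem V.7.* Let $E\ge100$ be a power of $2$, with exponent polynomial in $|\mathcal F|$, that bounds the quantities $2^{\rm poly}$ in Lemma V.9. We also require it to bound $n$, $\bar\mu$, $\|\hat x_f\|$, $t_f\|\hat x_0\|$ and $4^{t_f}t_f\|b\|$, as well as $\|g\|$ and $\|\dot g\|$ on $[0,t_f]$. Put $\sigma=E^{-4}$ and $\Delta=E^{-9}$. Using Lemma A.2, compute a rational matrix $A$ and a rational vector $\tilde x_f$ with
$$\|A-\hat A\|\le\Delta,\qquad\Big\|\tilde x_f-\hat x_f-\sigma\sum_ig(s_i)\Big\|\le\Delta .$$
Then $\|A\|\le8$ and $A+A^\top\preceq-\mathrm{id}$. Both $A$ and $\hat A$ generate contractions, so $\|e^{As}-e^{\hat As}\|\le s\Delta$. With $\tilde g(s)=4^se^{As}b$ and $\tilde\psi(t)=\tilde x_f-e^{At}\hat x_0$, we obtain on $[0,t_f]$
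$$\|\tilde g-g\|\le E\Delta,\qquad\Big\|\tilde\psi-\psi-\sigma\sum_ig(s_i)\Big\|\le2E\Delta. \tag{12}$$
For the moment, start the system $\dot x=Ax+bu$ at $\hat x_0$ and allow inputs with values in $[0,2E^{11}]$. Then
$$x(t)-\tilde x_f=\int_0^t\tilde g\,d\nu-\tilde\psi(t),\qquad d\nu=4^{-s}u(t-s)\,ds .$$

Suppose that $\mathcal F$ is unsatisfiable. By Lemma V.9(2) and (12), for all $t\le t_f$,
$$\|x(t)-\tilde x_f\|\ge(1+|\nu|)/E-(|\nu|+2)E\Delta-\sigma E^2\ge1/(2E).$$

Next, for $s\in[0,D]$ let $\bar g(s)$ be the mean of $\tilde g$ over $[s,s+\Delta]$, so that $\|\bar g(s)-g(s)\|\le2E\Delta$. The matrix $\bar Y$ with columns $\bar g(s_i)$ satisfies $\|\bar Y-Y\|\le2E^2\Delta\le1/(2E)$. Hence it is invertible, with $\|\bar Y^{-1}\|\le2E$. Its columns lie in the controllable subspace, so $(A,b)$ is controllable, whether or not $\mathcal F$ is satisfiable.

Suppose now that $\mathcal F$ is satisfiable, and take $t$ and $\mu$ from Lemma V.9(1). By (12), the residual
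$$\tilde\psi(t)-\sum_j\mu_j\bar g(j)-\sigma\sum_i\bar g(s_i)$$
has norm at most $6E^2\Delta$. It therefore equals $\bar Y\chi$ with $\|\chi\|\le12E^3\Delta\le\sigma$. Thus
$$\tilde\psi(t)=\sum_j\mu_j\bar g(j)+\sum_i(\sigma+\chi_i)\bar g(s_i),$$
with non-negative weights of total mass at most $2E$. The right-hand side is $\int\tilde g\,d\nu$ for a non-negative measure $\nu$ supported in $[0,D+\Delta]\subseteq[0,t]$, with density at most $2E/\Delta$. The corresponding input takes values in $[0,2E^{11}]$ and reaches $\tilde x_f$ exactly at the time $t\le t_f-1/4$.

Finally, substitute $x\mapsto E^{-11}x+A^{-1}b$ and $u\mapsto E^{-11}u-1$. This preserves the differential equation and maps the input set onto $[-1,1]$. Let $x_0$ and $x_f$ be the images of $\hat x_0$ and $\tilde x_f$, and let $\varepsilon=E^{-12}/2$. Since $\|A^{-1}\|\le2$, hypotheses (H1)–(H3) hold with $M=2n$. ∎

### D. Unconditional Bounds in Fixed Dimension

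Theorem IV.1(3) shows that adaptivity beats first order in each fixed dimension. We now show, without any complexity assumption, that the gain vanishes at a polynomial rate as the dimension grows.

A *convex certificate* is a family of convex sets disjoint from $C$ such that every $\mathcal R(t)$, $t\in[0,t_f]$, is contained in one of them. The methods in [1]–[6] prove safety by such certificates. The one in [1] needs $O(1/\varepsilon)$ sets.

**Theorem V.10 (Fixed Dimension).** *For all sufficiently large $n$ there are $c_n>0$ and $\alpha_n=1-O(n^{-1/3}\log n)$ such that the following holds for all sufficiently small $\varepsilon>0$. There is an instance in $\mathbb R^n$ with constant $A$, $A^2=0$, $B=0$, $t_f=1$ and $M=2$, whose tube has distance at least $\varepsilon$ from $C$, and which has these two properties.*

1. *Every convex certificate consists of at least $c_n\varepsilon^{-\alpha_n}$ sets.*
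2. *Consider an algorithm that knows all data except $X_0$, and that may make queries and evaluate $h_{X_0}$ together with a maximizer. If it solves Problem III.1 for every $X_0$ with probability at least $2/3$, then it needs at least $c_n\varepsilon^{-\alpha_n}$ such operations in the worst case.*

We need to represent a long linear order by inner products, in fixed dimension and with a large margin. The first step below is the known low-rank approximation of the greater-than matrix; cf. [22]. The reuse of the same coordinates on many scales is inspired by Assouad's embedding [23].

**Lemma V.11.** *There is an absolute constant $c_0$ such that, for all integers $k\ge2$ and $d\ge1$, there are $r\le c_0k^3$, unit vectors $\ell_a\in\mathbb R^r$ and vectors $y_a\in\mathbb B\subseteq\mathbb R^r$, $a\in[0;2^{kd}-1]$, with*
$$\langle\ell_a,y_a\rangle=0,\qquad\operatorname{sign}(a-b)\,\langle\ell_a,y_b\rangle\ge(100k)^{-2d}\quad(a\ne b).$$

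*Proof.* Write a digit $\alpha\in[0;2^k-1]$ in binary as $\alpha_1\cdots\alpha_k$, most significant bit first. Using orthonormal vectors $e_w$ indexed by binary words, define the unit vectors
$$f_\alpha=k^{-1/2}\sum_{j=1}^k(2\alpha_j-1)e_{\alpha_1\cdots\alpha_{j-1}(1-\alpha_j)},\qquad g_\alpha=k^{-1/2}\sum_{j=1}^ke_{\alpha_1\cdots\alpha_j}.$$
Only the first differing bit contributes to an inner product, so $\langle f_\alpha,g_\beta\rangle=\operatorname{sign}(\alpha-\beta)/k$.

The Johnson–Lindenstrauss lemma [24] maps any $J$ unit vectors into dimension $O(\gamma^{-2}\log J)$ while changing all inner products, including squared norms, by at most $\gamma$. We apply it with $\gamma=1/(8k)$ and keep the names $f_\alpha,g_\alpha$ for the images. They lie in dimension $O(k^3)$ and have norm at most $1.1$.

Let $a_1,\dots,a_d$ be the digits of $a$ in base $2^k$, most significant first, and let $\vartheta=1/(100k)$. Define
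$$\Phi(a,b)=\sum_{i,j=1}^d\vartheta^{i+j-2}\,T_{ij},\qquad
T_{ij}=\begin{cases}\langle f_{a_i}-f_{b_i},\,g_{b_j}\rangle,&i\le j,\\ \langle f_{a_i},\,g_{b_j}-g_{a_j}\rangle,&i>j.\end{cases}$$
Then $|T_{ij}|\le3$, and $T_{ij}=0$ if $a$ and $b$ agree in the digit at position $\min\{i,j\}$. In particular $\Phi(a,a)=0$. If $a$ and $b$ first differ at position $l$, then $\operatorname{sign}(a-b)T_{ll}\ge3/(4k)$, and so
$$\operatorname{sign}(a-b)\,\Phi(a,b)\ge\vartheta^{2l-2}\Big(\frac3{4k}-3\big((1-\vartheta)^{-2}-1\big)\Big)\ge\frac{\vartheta^{2d-2}}{2k}\ge9\vartheta^{2d}.$$
On the other hand, $\Phi(a,b)$ is the inner product of the vectors
$$\Big(\sum_i\vartheta^{i-1}f_{a_i},\ -\sum_{i>j}\vartheta^{i+j-2}\langle f_{a_i},g_{a_j}\rangle,\ 1\Big)\quad\text{and}\quad
\Big(\sum_j\vartheta^{j-1}g_{b_j},\ 1,\ -\sum_{i\le j}\vartheta^{i+j-2}\langle f_{b_i},g_{b_j}\rangle\Big).$$
The first depends only on $a$, the second only on $b$, and both have norms in $[1,3]$. Normalizing them gives $\ell_a$ and $y_b$. ∎

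*Proof of Theorem V.10.* Let $k$ be maximal with $2c_0k^3\le n$, and put
$$\alpha_n=\frac{k}{k+2\log_2(100k)}=1-O(n^{-1/3}\log n).$$
Let $d$ be maximal such that $(100k)^{-2d}/(4N)\ge\varepsilon$, where $N=2^{kd}$. For small $\varepsilon$ we have $d\ge1$, and maximality gives $N\ge2^{-k}(4\varepsilon)^{-\alpha_n}$.

Take the vectors of Lemma V.11. We work in $\mathbb R^{2r}$ and keep any remaining coordinates equal to zero. Consider the system $\dot y=0$, $\dot z=y$, with $C=\mathbb B\times\{0\}$. Put $s_a=a/N$ and $\xi_a=(y_a,-s_ay_a)$. The solution starting at $\xi_a$ has $z_a(t)=(t-s_a)y_a$, and it meets $C$ at time $s_a$. Define
$$X_0=\operatorname{conv}\{(\xi_a+\xi_b)/2:a\ne b\},\qquad X_0^b=\operatorname{conv}(X_0\cup\{\xi_b\}).$$

Given $t\in[0,1]$, let $s_a$ be a grid point nearest to $t$. For $b\ne a$, the number $t-s_b$ has the sign of $a-b$ and modulus at least $1/(2N)$. Hence $\langle\ell_a,z_b(t)\rangle\ge2\varepsilon$ for $b\ne a$, while $\langle\ell_a,z_a(t)\rangle=0$. It follows that
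$$\langle\ell_a,z\rangle\ge\varepsilon\quad\text{for all }(y,z)\in\mathcal R(t), \tag{13}$$
both for the initial set $X_0$ and for every $X_0^b$ with $b\ne a$. In particular, the tube from $X_0$ has distance at least $\varepsilon$ from $C$.

To prove the first property, let $b<a<c$. The set $\mathcal R(s_b)$ contains a point with $z=(s_b-s_a)y_a/2$, and $\mathcal R(s_c)$ contains a point with $z=(s_c-s_a)y_a/2$. The segment joining these points meets $C$. So a convex set disjoint from $C$ contains at most two of the $N$ sets $\mathcal R(s_a)$, and every certificate has at least $N/2$ members.

To prove the second property, reply to a query at $t$ with $(0,-\ell_a)$, where $a$ is as in (13). This reply is permitted for $X_0$ and for all but one of the sets $X_0^b$. Likewise, for any direction $\ell$, at most one $b$ satisfies $\langle\ell,\xi_b\rangle>h_{X_0}(\ell)$, because $X_0$ contains all midpoints. So an evaluation of $h_{X_0}$, with its maximizer, is also correct for all but one of the sets $X_0^b$.

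For uniformly random $b$, an algorithm with at most $J$ operations thus runs identically on $X_0$ and $X_0^b$, except with probability at most $J/N$. The only permitted answers are *safe* for $X_0$ and *close* for $X_0^b$. Hence $J\ge N/3$. ∎

## VI. Conclusion

Under SETH, the exponent of $1/\varepsilon$ in the cost of verifying reachable tubes is exactly $1$, and it is exactly $1/2$ for the class of strongly convex unsafe regions. Both lower bounds hold for time-invariant systems and both upper bounds for time-varying ones, so time variation does not affect the exponents. Point-to-point time-optimal control is NP-hard even with a single input. These are worst-case results, and they are consistent with the gains from adaptive step sizes observed on benchmarks [6]. In fixed dimension $n$, the optimal exponent of the number of queries lies between $1-O(n^{-1/3}\log n)$ and $1-1/(n+1)$. Its exact value remains open.

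## Appendix

**Lemma A.1 (Queries).** *For an explicit instance and a rational $t\in[0,t_f]$, a query at $t$ can be answered in time polynomial in $S$ and the bit length of $t$.*

*Proof.* The function $G(\ell)=h_{\mathcal R(t)}(\ell)+h_C(-\ell)$ is convex, positively homogeneous and $3M^4$-Lipschitz. Its minimum on $\mathbb B$ is $-\operatorname{dist}(\mathcal R(t),C)$.

We first show that $G$ can be evaluated on $\mathbb B$ with error $\eta$ in time polynomial in the data and $\log(1/\eta)$. The Picard iterates for the equation $\phi(t,s)=\mathrm{id}+\int_s^t\phi(t,r)A(r)\,dr$, started at zero, are polynomials in $s$ with rational coefficients. The $j$th iterate has error at most $M^{2j+1}/j!$, so polynomially many iterations suffice. The support function of a zonotope is a linear form plus a sum of absolute values of linear forms. Thus (2) reduces to integrals of absolute values of rational polynomials. These are approximated in polynomial time by isolating and refining real roots [25, Ch. 10]. The support function of an ellipsoid requires only a square root.

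A convex function with such an evaluation procedure can be minimized over a ball in time polynomial in the data and the number of accurate bits [26, Thm. 4.3.13]. We thus obtain $\ell\in\mathbb B$ with $G(\ell)\le-\operatorname{dist}(\mathcal R(t),C)+\varepsilon/8$, and a number $\tilde G$ within $\varepsilon/16$ of $G(\ell)$. If $\tilde G>-3\varepsilon/4$, the distance is less than $\varepsilon$, and we return *close*. Otherwise $G(\ell/\|\ell\|)\le-11\varepsilon/16$. Rounding $\ell/\|\ell\|$ in stereographic coordinates then gives a rational unit vector satisfying (3). ∎

**Lemma A.2 (Matrix Logarithm).** *Let $N$ be even, let $T_0$ be the matrix of multiplication by $z$ modulo $z^N+1$, and let $T$ be a rational matrix with $\|T-T_0\|\le1/(8N^2)$. Then $T$ has a real logarithm $\Lambda$ within distance $3/4$ of a skew-symmetric matrix of norm at most $\pi$. It can be approximated with error $\eta$ in time polynomial in the bit length of $T$ and $\log(1/\eta)$.*

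*Proof.* If $P(s)=\mathrm{id}+s(T-\mathrm{id})$ is invertible for all $s\in[0,1]$, then the principal logarithm of $T$ is
$$\Lambda=\int_0^1(T-\mathrm{id})P(s)^{-1}\,ds;$$
see [27, Thm. 11.1]. Define $P_0$ and $\Lambda_0$ in the same way from $T_0$.

The matrix $T_0$ is orthogonal, and its eigenvalues have angular distance at least $\pi/N$ from $-1$. Hence $\|P_0(s)^{-1}\|\le1/\sin(\pi/(2N))\le N$, and $\Lambda_0$ is skew-symmetric of norm at most $\pi$. It follows that $\|P(s)^{-1}\|\le2N$ and $\|P(s)^{-1}-P_0(s)^{-1}\|\le2N^2\|T-T_0\|$. Therefore
$$\|\Lambda-\Lambda_0\|\le(2N+4N^2)\|T-T_0\|\le3/4 .$$
To compute $\Lambda$, divide $[0,1]$ into $12N$ equal intervals. On each of them, the Neumann series of $P(s)^{-1}$ about the left end point converges with ratio at most $1/2$. Truncate these series and integrate termwise. ∎
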